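# Penalty aggregation: one convex regularizer for many structures, with an application to sparse and low-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether convex regularization must lose accuracy when a signal has several structures at once. The quality of a penalty $f$ at a signal $\theta$ can be measured by $\delta_f(\theta)$, the mean squared distance from a Gaussian vector to the subdifferential $\partial f(\theta)$. We show that any countable family of penalties $f_j$ with prior weights $\pi_j$ can be replaced by a single convex penalty satisfying $\delta_f(\theta)\le\inf_j\{5\delta_{f_j}(\theta)+4\log(1/\pi_j)\}$ at every $\theta$. The proof combines a Brunn–Minkowski-type inequality for Gaussian measure with the Knaster–Kuratowski–Mazurkiewicz lemma. As an application, one norm recovers any order-$K$ tensor of side $N$ and multilinear rank $r$ from $O((r^K+KrN)\log K)$ Gaussian measurements. For matrices of rank $r$ supported on an $s\times s$ block, it needs $O(rs+s\log(eN/s))$ measurements. The norm does not depend on $r$ or $s$. This closes the sample-complexity gap between convex and nonconvex recovery in both models. The results are statistical, and we do not claim that the norm can be evaluated efficiently.

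## 1 Introduction

In high-dimensional learning, prior knowledge usually enters through a convex penalty. The $\ell_1$ norm encodes sparsity and the nuclear norm encodes low rank. In each case the convex program needs, up to a constant factor, no more observations than a stable exhaustive search.

The picture changes for signals with **simultaneous structure**. A matrix may be both sparse and of low rank. A tensor may have low rank in each of its unfoldings. Such signals have few degrees of freedom, yet the natural combinations of norms need polynomially more observations than exhaustive search does.

Three questions arise. Is the loss caused by convexity, or by the particular penalties that have been tried? Can different convex penalties be merged into one without losing what each does well? Can the merged penalty adapt to unknown structure? This paper answers all three.

### 1.1 Approaches to simultaneous structure

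Consider the linear model

$$y=X\theta+\sigma\xi,$$

where $\theta\in\mathbb R^n$, and $X\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have independent standard Gaussian entries. The performance of a given convex penalty is governed by the geometry of its subdifferential at $\theta$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014; Oymak and Hassibi, 2016). Much less is known about the best penalty for a given model; see Traonmilin et al. (2024).

Oymak et al. (2015) show that combining norms gains essentially nothing over the best single norm. For a rank-one $N\times N$ matrix supported on an $s\times s$ block, combinations of the $\ell_1$ and nuclear norms can need order $\min(s^2,N)$ measurements. A nonconvex program needs order $s\log(eN/s)$. Richard et al. (2014) propose an atomic norm for this model. Their sample-size bound concerns rank-one matrices and deteriorates when some nonzero entries are small.

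For order-$K$ tensors, Mu et al. (2014) show that the sum of nuclear norms needs order $rN^{K-1}$ measurements, while $O(r^K+KrN)$ suffice without convexity for fixed $K$. Their square norm needs $O(r^{\lfloor K/2\rfloor}N^{\lceil K/2\rceil})$. They leave open the problem of finding a near-optimal convex relaxation for $K>2$. Even for the intractable tensor nuclear norm, the regression bound of Raskutti et al. (2019) at $K=3$ scales with $r^2N$ rather than $r^3+rN$.

Broad lower bounds are known for separable penalties (Zhang et al., 2017) and for permutation-invariant convex penalties (Celentano and Montanari, 2022). They do not decide the questions above.

Given several penalties, one can choose among the fitted estimators by validation, or aggregate estimators (Leung and Barron, 2006; Dai et al., 2012). The outcome is in general no longer the solution of one convex penalized problem. A single penalty that adapts across a family is known in special cases, notably Slope for unknown sparsity (Bellec et al., 2018).

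### 1.2 Major results and contribution

The central idea is that selection among penalties can be carried out inside the penalty, before any data are seen.

The **first contribution** is an aggregation theorem for arbitrary penalties (Theorem 1). One convex penalty matches every member of a countable family at every signal, up to a factor 5 and the code length of that member. The geometric inequality behind it (Proposition 1) applies even to subdifferentials of Gaussian measure zero, which are the usual case for continuous models.

The **second contribution** is a norm for tensors that are sparse, of low multilinear rank, or both (Theorem 2). For fixed $K$ its complexity is optimal up to a constant, simultaneously for all ranks and sparsity levels. This settles the sample-complexity question of Mu et al. (2014). It also shows that the barrier of Oymak et al. (2015) does not extend to general norms.

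The **third contribution** concerns curved models in general. Every smooth $p$-parameter model has a convex penalty giving exact recovery from $p$ times a logarithmic factor of measurements (Theorem 3). An example shows that stable nonconvex recovery alone does not imply convex recovery (Proposition 3).

Section 2 develops the aggregation theorem. Section 3 applies it to tensors and smooth models. Section 4 gives comparisons and the counterexample, and Section 5 concludes. Proofs are in Appendix A.

## 2 Gaussian distance and the aggregation of penalties

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^n$ with law $\gamma$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The letter $c$ denotes universal constants whose value may change from line to line.

### 2.1 Penalties, subdifferentials and Gaussian distance

**Definition 1** (Penalty, subdifferential and complexity).

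1. A **penalty** is a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. A **convex penalty** is one that is also convex, lower semicontinuous and not identically $+\infty$.
2. If $f(\theta)<\infty$, the **subdifferential** is
$$\partial f(\theta)=\{v: f(\theta')\ge f(\theta)+\langle v,\theta'-\theta\rangle\ \text{for all }\theta'\}.$$
Otherwise it is empty. It is closed and convex even if $f$ is not convex.
3. For a closed convex set $C$, put $\delta(C)=\mathbb E\operatorname{dist}(z,C)^2$, with $\delta(\emptyset)=\infty$. The **complexity** of $f$ at $\theta$ is $\delta_f(\theta)=\delta(\partial f(\theta))$.

The complexity controls denoising, exact recovery and regression. Bounds of the following kind are standard (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016). We include a proof for completeness.

**Lemma 1** (Statistical meaning of the complexity). *Let $f$ be a convex penalty and $\sigma>0$.*

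1. ***Denoising.*** *If $y=\mu+\sigma z$ and $\hat\theta$ minimizes $\frac12\|y-b\|^2+\sigma f(b)$, then*
$$\mathbb E\|\hat\theta-\mu\|^2\le\inf_\theta\{\|\theta-\mu\|^2+\sigma^2\delta_f(\theta)\}.$$
2. ***Recovery and regression.*** *Fix $\theta$ and $t\ge1$. Put $\omega=\sqrt{\delta_f(\theta)}+t$ and suppose $m\ge64\omega^2$. With probability at least $1-3e^{-t^2/2}$, the vector $\theta$ is the unique minimizer of $f(b)$ subject to $Xb=X\theta$. On the same event, with $y=X\theta+\sigma\xi$, every minimizer $\hat\theta$ of $\frac12\|y-Xb\|^2+4\sigma\sqrt m\,f(b)$ satisfies*
$$\|\hat\theta-\theta\|\le32\,\sigma\omega/\sqrt m.$$

### 2.2 The lower bound for the Gaussian measure of a sum

Log-concavity gives $\gamma((C+D)/2)\ge\sqrt{\gamma(C)\gamma(D)}$ for convex sets. This says nothing when $D$ lies in a hyperplane. The next inequality depends on $D$ only through $\delta(D)$.

**Proposition 1** (Gaussian measure of a Minkowski sum). *For nonempty closed convex sets $C,D\subset\mathbb R^n$,*

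$$\gamma\Big(\frac{C+\sqrt2\,D}{2}\Big)\ \ge\ \gamma(C)\,\exp\Big\{\frac{\delta(C)-5\,\delta(D)}{4}\Big\}.\tag{1}$$

Thus, if $C$ is much farther than $D$ from a typical Gaussian vector, averaging with $D$ increases its measure exponentially. The proof adapts the transport method of Talagrand (1996) and Cordero-Erausquin (2002). A smoothed projection onto $D$ takes the place of a second transport map.

### 2.3 Penalty aggregation

**Theorem 1** (Aggregation of penalties). *Let $f_1,f_2,\ldots$ be finitely or countably many penalties on $\mathbb R^n$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. There is a convex penalty $f$ such that, for every $\theta\in\mathbb R^n$,*

$$\delta_f(\theta)\le\inf_j\big\{5\,\delta_{f_j}(\theta)+4\log(1/\pi_j)\big\}.\tag{2}$$

To see the idea, assign penalty values to finitely many signals. Their subdifferentials then partition $\mathbb R^n$ into a power diagram, as in Aurenhammer et al. (1998). Averaging these cells with the subdifferentials of one $f_j$ keeps them essentially disjoint. By (1), the cells cannot all violate (2), since the averaged cells would have too much measure. Hence every assignment has at least one good cell. A topological lemma then gives an assignment for which all cells are good.

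Theorem 1 has the following implications.

1. *Oracle inequality.* By Lemma 1, one convex program satisfies
$$\mathbb E\|\hat\theta-\mu\|^2\le\inf_{\theta,j}\big\{\|\theta-\mu\|^2+5\sigma^2\delta_{f_j}(\theta)+4\sigma^2\log(1/\pi_j)\big\}.$$
2. *No compatibility condition.* The candidates may be different norms, different tuning levels of one norm, or constraints. Their effective domains need not meet.
3. *Exponentially many candidates.* A family of size $e^d$ costs only $4d$. A candidate therefore needs to work only on a small part of a $d$-dimensional model.

For scale-invariant models, the aggregate can be taken to be a norm.

**Corollary 1** (Passing to a norm). *Let $f$ be a convex penalty. Let $\beta$ be a finite function on $\mathbb R^n$ such that $\delta_f(t\theta)\le\beta(\theta)$ for all $\theta$ and all real $t\neq0$. There is a norm $\rho$ with $\delta_\rho(\theta)\le2\beta(\theta)+1$ for all $\theta$.*

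## 3 Finite-sample properties for structured models under aggregation

### 3.1 Sparse and low-rank tensors

**Definition 2** (Unfolding, multilinear rank and sparsity). Let $K\ge2$ and $\theta\in\mathbb R^{n_1\times\cdots\times n_K}$.

1. The **unfolding** $\theta_{(i)}$ is the $n_i\times\prod_{l\ne i}n_l$ matrix whose rows are the slices of $\theta$ in mode $i$.
2. The **multilinear rank** is $(r_1,\ldots,r_K)$, where $r_i=\operatorname{rank}\theta_{(i)}$.
3. The **sparsity** is $(s_1,\ldots,s_K)$, where $s_i$ is the number of nonzero rows of $\theta_{(i)}$.
4. $\mathcal S_r$ is the set of tensors with multilinear rank at most $r=(r_1,\ldots,r_K)$.

For $K=2$ this describes a matrix of rank $r_1=r_2$ supported on an $s_1\times s_2$ block.

We use the following standard consequence of Warren's (1968) bound on sign patterns.

**Lemma 2** (Size of a polynomial model). *Let $\psi:\mathbb R^p\to\mathbb R^n$ be polynomial of degree at most $q$, where $q\ge2$, and not identically zero. Put $\mathcal A=\{\psi(x)/\|\psi(x)\|:\psi(x)\ne0\}$. For $0<\varepsilon\le1$, the set $\mathcal A$ has an $\varepsilon$-net of log-cardinality at most $cp\log(q/\varepsilon)$. Moreover,*
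$$\mathbb E\sup_{u\in\mathcal A}\langle z,u\rangle\le c\sqrt{p\log q}.$$

### 3.2 Candidate penalties for tensors

Fix $1\le r_i\le n_i$ and put

$$d=\prod_ir_i+\sum_in_ir_i,\qquad\lambda_i=c_0\sqrt{\frac{d\log K}{r_i}},$$

where $c_0\ge1$ is a sufficiently large universal constant. Define

$$h(\theta)=\sum_{i=1}^K\lambda_i\|\theta_{(i)}\|_*\quad\text{for }\theta\in\mathcal S_r,\qquad h(\theta)=+\infty\quad\text{otherwise}.\tag{3}$$

Restricting a norm to the model before convexifying is also the idea behind the $k$-support norm (Argyriou et al., 2012). Here it enlarges the subdifferential, because the subgradient inequality needs to hold only on $\mathcal S_r$.

**Proposition 2** (Complexity after recentering). *If $\theta$ has multilinear rank exactly $r$, there is $v_\theta\in\mathcal S_r$ such that*

$$\|v_\theta\|\le c_0K\sqrt{d\log K},\qquad\delta\big(\partial h(\theta)-v_\theta\big)\le10d.$$

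The center $v_\theta$ depends on the unknown signal, as do the rank and the support. We take one candidate $h-\langle v,\cdot\rangle$ for each guess of these three objects, and apply Theorem 1.

### 3.3 Main results for structured models

#### 3.3.1 Tensors and matrices

**Theorem 2** (One norm for all ranks and sparsity levels). *For every $K\ge2$ and $n_1,\ldots,n_K$ there is a norm $\rho$ on $\mathbb R^{n_1\times\cdots\times n_K}$ with the following property. Every nonzero $\theta$, with multilinear rank $(r_i)$ and sparsity $(s_i)$, satisfies $\delta_\rho(\theta)\le c\,\Delta(\theta)$, where*

$$\Delta(\theta)=\Big(\prod_ir_i+\sum_is_ir_i\Big)\log K+\sum_is_i\log\frac{en_i}{s_i}.\tag{4}$$

Lemma 1 immediately gives the following.

**Corollary 2** (Recovery and regression). *Fix $\theta\neq0$ and $t\ge1$, and let $m\ge c(\Delta(\theta)+t^2)$. With probability at least $1-3e^{-t^2/2}$, minimizing $\rho$ recovers $\theta$ exactly from $X\theta$, and the penalized regression estimator of Lemma 1 satisfies*

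$$\|\hat\theta-\theta\|^2\le c\,\sigma^2\,\frac{\Delta(\theta)+t^2}{m}.$$

Three remarks apply.

- *Optimality.* Consider all tensors whose rank and sparsity are at most those of $\theta$. This class contains linear spaces of dimensions $\prod_ir_i$ and $s_ir_i$, the latter because $r_i\le\prod_{l\ne i}r_l$. It also contains every $s_i$-sparse vector placed along a mode-$i$ fibre. The minimax denoising risk is $\sigma^2$ times the dimension on a linear space, and of order $\sigma^2s_i\log(en_i/s_i)$ on sparse vectors (Birgé and Massart, 2001). So, for fixed $K$, no estimator improves on the risk $\sigma^2\Delta$ by more than a constant. By Lemma 1, no convex penalty has worst-case complexity of smaller order.
- *Dependence on the order.* Without sparsity, (4) matches the restricted isometry bound that underlies stable nonconvex recovery (Rauhut et al., 2017), including its factor $\log K$.
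- *An explicit norm for known rank.* The closed convex envelope of (3) is a norm whose subdifferential contains $\partial h(\theta)$. By Proposition 2, its complexity at rank $r$ is at most $cK^2d\log K$. Aggregation removes the factor $K^2$, adapts to the rank and incorporates sparsity.

#### 3.3.2 Smooth models

Signals on a smooth manifold can be recovered by nonconvex search from a number of measurements nearly linear in its dimension (Eftekhari and Wakin, 2015). A convex program can do this too.

**Theorem 3** (Convex penalties for smooth models). *Let $\psi$ be a differentiable map from the unit ball of $\mathbb R^p$ into $\mathbb R^n$. Suppose $\|D\psi\|_{\rm op}\le1$ and $D\psi$ is $1$-Lipschitz in operator norm. Put $\kappa(x)=1/\min_{\|u\|=1}\|D\psi(x)u\|$. There is a convex penalty $f$ such that, whenever $\kappa(x)<\infty$,*

$$\delta_f(\psi(x))\le c\,p\log\big(2n\kappa(x)\big).$$

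The map need not be injective. The bound involves no noise level or target accuracy, so Lemma 1 gives exact recovery.

## 4 Examples

Table 1 compares the complexities, up to constants, when all sides equal $N$.

**Table 1.** Complexity of convex penalties.

| Model | Earlier convex penalty | Theorem 2 |
|---|---|---|
| Rank-$r$ matrix on an $s\times s$ block | $\min(s^2\log N,\ rN)$, better of $\ell_1$ and nuclear norm | $rs+s\log(eN/s)$ |
| Order 3, rank $(r,r,r)$ | $r^2N$, tensor nuclear norm | $r^3+rN$ |
| Order $K$, rank $(r,\ldots,r)$ | $r^{\lfloor K/2\rfloor}N^{\lceil K/2\rceil}$, square norm | $(r^K+KrN)\log K$ |

These results might suggest that convex recovery is possible whenever the measurements embed the model stably. The vertices of a thin box show otherwise.

**Proposition 3** (Stable embedding does not imply convex recovery). *Let $n\ge2$, $\eta=1/(10\sqrt n)$ and $\mathcal S=\{(\pm\eta,\pm\eta^2,\ldots,\pm\eta^n)\}$.*

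1. *If $m\ge c\log n$, then with probability at least $1-1/n$, all $\theta,\theta'\in\mathcal S$ satisfy*
$$\tfrac12\|\theta-\theta'\|\le m^{-1/2}\|X(\theta-\theta')\|\le\tfrac32\|\theta-\theta'\|.$$
2. *For every convex penalty $f$ finite on $\mathcal S$, there is $\theta\in\mathcal S$ at which exact recovery fails with probability at least $1/2$ whenever $m\le n/2$.*

Convexity can therefore have a large statistical cost. Theorem 2 shows that it has none, beyond constants, for sparse and low-rank tensors of fixed order.

## 5 Conclusion

Any countable family of penalties can be merged into one convex penalty that is nearly as good as the best member at each signal. This gives a single norm with the optimal order of complexity for sparse and low-rank matrices and for tensors of fixed order. The known gaps for these models come from the penalties used and not from convexity.

Two questions remain. The aggregate is obtained by a topological argument, so our results do not say what efficiently computable penalties can achieve. Also, Theorem 3 degrades near singular points of a parametrization. Proposition 2 avoids this for multilinear rank, but we do not know whether it can be avoided for every polynomial model, such as tensors of bounded CP rank.

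## Appendix A: Proofs

We use two elementary facts repeatedly.

**(F1)** A nonempty closed convex set $C$ contains a point of norm at most $\sqrt{\delta(C)}$. Indeed, if $\Pi$ is the projection onto $C$, then $\mathbb E\Pi(z)=\mathbb E(\Pi(z)-z)$ lies in $C$.

**(F2)** Suppose that whenever $v_k\in C_k$ converges along a subsequence, its limit lies in $C$. Then $\operatorname{dist}(z,C)\le\liminf_k\operatorname{dist}(z,C_k)$ for every $z$. By Fatou's lemma, $\delta(C)\le\liminf_k\delta(C_k)$.

### Proof of Lemma 1

**Denoising.** Let $v$ be the point of $\partial f(\theta)$ nearest to $z$. Since $(y-\hat\theta)/\sigma\in\partial f(\hat\theta)$, monotonicity of $\partial f$ gives

$$\langle\hat\theta-\mu,\hat\theta-\theta\rangle\le\sigma\langle z-v,\hat\theta-\theta\rangle.$$

Twice the left side equals $\|\hat\theta-\mu\|^2+\|\hat\theta-\theta\|^2-\|\theta-\mu\|^2$. Twice the right side is at most $\sigma^2\|z-v\|^2+\|\hat\theta-\theta\|^2$. Cancel and take expectations.

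**Recovery.** Put $H(u)=\sup_{v\in\partial f(\theta)}\langle v,u\rangle$, so that $H(u)\le f(\theta+u)-f(\theta)$. For every vector $g$,

$$\langle g,u\rangle\le H(u)+\operatorname{dist}(g,\partial f(\theta))\,\|u\|.\tag{A.1}$$

Let $\mathcal K=\{u:H(u)\le\omega\|u\|\}$. By (A.1), the width $w=\mathbb E\sup_{u\in\mathcal K,\|u\|=1}\langle z,u\rangle$ is at most $\omega+\sqrt{\delta_f(\theta)}$.

Gordon's (1988) theorem states that, with probability at least $1-e^{-t^2/2}$, we have $\|Xu\|\ge(\sqrt{m-1}-w-t)\|u\|$ on $\mathcal K$. Since $w+t\le2\omega\le\sqrt m/4$ and $m\ge64$, this gives

$$\|Xu\|\ge\tfrac12\sqrt m\,\|u\|\qquad(u\in\mathcal K).\tag{A.2}$$

Every $u$ with $f(\theta+u)\le f(\theta)$ lies in $\mathcal K$, which proves exact recovery.

**Regression.** The vector $g=X^\top\xi/\|\xi\|$ is standard Gaussian. By Gaussian concentration, $\|\xi\|\le2\sqrt m$ and $\operatorname{dist}(g,\partial f(\theta))\le\omega$, except with probability $2e^{-t^2/2}$.

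Put $u=\hat\theta-\theta$, $\lambda=4\sigma\sqrt m$ and $H_+=H(u)+\omega\|u\|$. By (F1), $H_+\ge0$. Comparing the objective at $\hat\theta$ and $\theta$, and using (A.1),

$$\tfrac12\|Xu\|^2+\lambda H(u)\le\sigma\|\xi\|\langle g,u\rangle\le\tfrac\lambda2H_+.$$

Equivalently, $\frac12\|Xu\|^2+\frac\lambda2H_+\le\lambda\omega\|u\|$. Hence $u\in\mathcal K$, and (A.2) gives $m\|u\|^2/8\le\lambda\omega\|u\|$. ∎

### Proof of Proposition 1

Assume $\gamma(C)>0$, and let $\varphi$ be the Gaussian density.

**A map into $C$.** There is a map $T$, the gradient of a convex function, that transports $\gamma$ to $\gamma(\cdot\mid C)$ (Brenier, 1991). Because $C$ is convex, $T$ is $1$-Lipschitz (Caffarelli, 2000). It takes values in $C$. Its derivative $A=\nabla T$ satisfies the change-of-variables equation (McCann, 1997)

$$\gamma(C)\,\varphi(z)=\varphi(T(z))\det A(z)\qquad\text{a.e.}\tag{A.3}$$

In particular, $A$ is symmetric positive definite almost everywhere.

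**A map into $\sqrt2D$.** The projection $\Pi$ onto $D$ is a $1$-Lipschitz gradient of a convex function. With $z'$ an independent standard Gaussian vector, define

$$S(z)=\sqrt2\;\mathbb E_{z'}\,\Pi\Big(\frac{z+z'}{\sqrt2}\Big).$$

Then $S$ takes values in $\sqrt2D$ and is again a $1$-Lipschitz gradient of a convex function. Thus $B=\nabla S$ satisfies $0\preceq B\preceq I$.

Write $z-\Pi(z)=\sum_{j\ge0}H_j(z)$, where $H_j$ is the component of degree $j$ in the Hermite expansion. Put $a_j=\mathbb E\|H_j\|^2$, so that $\sum_ja_j=\delta(D)$. By Mehler's formula, $z-S(z)=\sum_j2^{(1-j)/2}H_j(z)$. Since $\mathbb E\|\nabla H_j\|^2=ja_j$,

$$\tfrac14\,\mathbb E\|z-S\|^2+\mathbb E\|I-B\|^2=\sum_{j\ge0}\big(j+\tfrac14\big)2^{1-j}a_j\le\tfrac54\,\delta(D).\tag{A.4}$$

**A matrix inequality.** Let $M=(A+B)/2$. Applying $\log x\le x-1$ to the eigenvalues of $M^{-1}A=2I-M^{-1}B$ gives

$$\log\det A-\log\det M\le n-\operatorname{tr}(M^{-1}B).$$

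We have $\frac12\operatorname{tr}(B-A)=\operatorname{tr}B-\operatorname{tr}M$. Cauchy–Schwarz gives $\operatorname{tr}M+\operatorname{tr}(M^{-1}B)\ge2\operatorname{tr}B^{1/2}$. Therefore

$$\log\det A-\log\det M+\tfrac12\operatorname{tr}(B-A)\le\|I-B^{1/2}\|^2\le\|I-B\|^2.\tag{A.5}$$

**Change of variables.** The map $W=(T+S)/2$ is a Lipschitz gradient of a convex function. It takes values in $E=(C+\sqrt2D)/2$ and has derivative $M$. Its fibres are convex, so it is injective on the set where its derivative exists and is nonsingular. That set has full measure. The area formula and (A.3) give

$$\gamma(E)\ge\int\varphi(W)\det M\,dz=\gamma(C)\;\mathbb E\exp\Big\{\frac{\|T\|^2-\|W\|^2}{2}+\log\det M-\log\det A\Big\}.$$

Apply (A.5) and then Jensen's inequality. Gaussian integration by parts gives $\frac12\mathbb E\operatorname{tr}(B-A)=\mathbb E\langle z,W-T\rangle$. Hence

$$\begin{aligned}\log\frac{\gamma(E)}{\gamma(C)}&\ge\tfrac12\,\mathbb E\big[\|T-z\|^2-\|W-z\|^2\big]-\mathbb E\|I-B\|^2\\&\ge\tfrac14\,\mathbb E\|T-z\|^2-\tfrac14\,\mathbb E\|S-z\|^2-\mathbb E\|I-B\|^2.\end{aligned}$$

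The second step uses convexity of the squared norm. Finally, $\mathbb E\|T-z\|^2\ge\delta(C)$ because $T$ takes values in $C$, and (A.4) bounds the other two terms. ∎

### Proof of Theorem 1

Write $\beta_j(\theta)=5\delta_{f_j}(\theta)+4\log(1/\pi_j)$. If all these values are infinite, there is nothing to prove.

**Step 1: every power diagram has a good cell.** Take distinct points $\theta_1,\ldots,\theta_L$ and labels $j(i)$ such that $b_i=\beta_{j(i)}(\theta_i)<\infty$. For $w$ in the probability simplex of $\mathbb R^L$, define

$$C_i(w)=\{g: w_ie^{\langle g,\theta_i\rangle}\ge w_le^{\langle g,\theta_l\rangle}\ \text{for all }l\}.$$

These sets are closed and convex, and they cover $\mathbb R^n$. The set $C_i(w)$ is empty if $w_i=0$. We claim that for every $w$ there is an $i$ with $\delta(C_i(w))\le b_i$.

Fix $w$ and consider only indices with $\gamma(C_i)>0$. Put

$$E_i=\tfrac12\big(C_i+\sqrt2\,\partial f_{j(i)}(\theta_i)\big),\qquad\alpha_i=\tfrac12\big(\sqrt2f_{j(i)}(\theta_i)-\log w_i\big).$$

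Suppose $i\ne l$ have the same label. The definitions of $C_i$ and of the subdifferential give

$$\langle x,\theta_l-\theta_i\rangle\le\alpha_l-\alpha_i\qquad(x\in E_i).$$

The reverse inequality holds on $E_l$. So $E_i\cap E_l$ lies in a hyperplane, and $\sum_{i:j(i)=j}\gamma(E_i)\le1$ for each $j$.

Multiply by $\pi_j$, sum over $j$ and apply Proposition 1. This gives

$$\sum_i\gamma(C_i)\exp\Big\{\frac{\delta(C_i)-b_i}{4}\Big\}\le1.$$

Since $\sum_i\gamma(C_i)\ge1$, at least one exponent is nonpositive. This proves the claim.

**Step 2: some diagram has only good cells.** Let $A_i=\{w:\delta(C_i(w))\le b_i\}$. The inequalities defining $C_i(w)$ are preserved under limits in $(w,g)$, so $A_i$ is closed by (F2). By Step 1, each $w$ lies in some $A_i$, and necessarily $w_i>0$ for that $i$.

The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets $A_1,\ldots,A_L$ of the simplex with this covering property have a common point $w$. All coordinates of this point are positive.

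Let $F$ be the convex conjugate of $G(g)=\max_i\{\langle g,\theta_i\rangle+\log w_i\}$. If $g\in C_i(w)$, then $\theta_i\in\partial G(g)$, and hence $g\in\partial F(\theta_i)$. Thus $F$ is a convex penalty with $\delta_F(\theta_i)\le b_i$ for every $i$.

**Step 3: passing to all signals.** For each $j$, choose a countable dense subset of the graph

$$\{(\theta,\beta_j(\theta)):\beta_j(\theta)<\infty\}\subset\mathbb R^{n+1}.$$

List all chosen pairs as $(\theta_i,b_i)_{i\ge1}$, with repetitions allowed. Step 2 gives convex penalties $F_k$ with $\delta_{F_k}(\theta_i)\le b_i$ for $i\le k$. If a point occurs more than once, we use only its smallest target.

Let $P_k$ be the proximal map of $F_k$. It is $1$-Lipschitz, and $v\in\partial F_k(\theta)$ holds exactly when $P_k(\theta+v)=\theta$. By (F1), $\|P_k(\theta_1)-\theta_1\|\le\sqrt{b_1}$. By the Arzelà–Ascoli theorem, we may assume that $P_k\to P$ locally uniformly.

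The set $\{(P(x),x-P(x)):x\in\mathbb R^n\}$ is cyclically monotone, since this property passes to pointwise limits. It is therefore contained in the graph of $\partial f$ for some convex penalty $f$ (Rockafellar, 1970, Theorem 24.8).

If $v_k\in\partial F_k(\theta_i)$ converges to $v$ along a subsequence, then $P(\theta_i+v)=\theta_i$, so $v\in\partial f(\theta_i)$. By (F2), $\delta_f(\theta_i)\le b_i$ for all $i$.

Finally, the graph of $\partial f$ is closed, so (F2) shows that $\delta_f$ is lower semicontinuous. Density of the chosen pairs gives $\delta_f\le\beta_j$ everywhere, for every $j$. ∎

### Proof of Corollary 1

Let $Z$ be the closed convex hull of $\bigcup_x\partial f(x)$, and let $H$ be its support function.

Suppose $v_k\in\partial f(k\theta)$ converges to $v$ along a subsequence of integers $k\to\infty$. Then $v\in Z$. For any $u\in\partial f(x)$, monotonicity gives $\langle v_k-u,k\theta-x\rangle\ge0$. Dividing by $k$ and passing to the limit gives $\langle v-u,\theta\rangle\ge0$. Hence $\langle v,\theta\rangle=H(\theta)$, so $v\in\partial H(\theta)$.

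By (F2), $\delta_H(\theta)\le\beta(\theta)$. In the same way, $\delta_H(-\theta)\le\beta(\theta)$. In particular $H$ is finite everywhere, and

$$\rho(\theta)=\tfrac12\big(H(\theta)+H(-\theta)\big)+\|\theta\|/\sqrt2$$

is a norm. Its subdifferential at $\theta$ contains $\frac12(\partial H(\theta)-\partial H(-\theta))+u$ for some $\|u\|\le1/\sqrt2$. Convexity of the squared norm and symmetry of $z$ give $\delta_\rho(\theta)\le2\beta(\theta)+1$. ∎

### Proof of Lemma 2

Take $M$ points of $\mathcal A$ with mutual distances at least $\varepsilon$. We may assume that $x=(\log M)/p\ge1$.

A Gaussian linear functional gives opposite signs to a given pair with probability at least $\varepsilon/\pi$. By a union bound, there are $L=\lceil2\pi\varepsilon^{-1}\log M\rceil$ functionals that give the $M$ points distinct sign patterns with no zeros.

Composed with $\psi$, these are $L\ge p$ polynomials of degree at most $q$ in $p$ variables. By Warren (1968), such polynomials have at most $(4eqL/p)^p$ sign patterns without zeros. Since $L\le8px/\varepsilon$,

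$$x\le\log(32eq/\varepsilon)+\log x\le\log(32eq/\varepsilon)+x/2.$$

A maximal separated set is a net, so the first claim follows. The second follows from Dudley's entropy integral. ∎

### Proof of Proposition 2

**Step 1: projections.** Let $U_i$ be the column space of $\theta_{(i)}$, and let $P_i$ be the orthogonal projection onto $U_i$, acting in mode $i$. Let $Q_i$ be the operator that projects the rows of the mode-$i$ unfolding onto the row space of $\theta_{(i)}$.

The operator $Q_i$ commutes with every operator acting in mode $i$. The row space lies in $\bigotimes_{l\ne i}U_l$. Hence, if $l\ne i$ and $P'$ is an orthogonal projection in mode $l$ whose range contains $U_l$, then

$$P'Q_i=Q_iP'=Q_i.\tag{A.6}$$

Define

$$P_T=P_1\cdots P_K+\sum_i(I-P_i)Q_i,\qquad R=I-P_T,\qquad R_i=(I-P_i)(I-Q_i).$$

Here $P_T$ is the tangent projection of Koch and Lubich (2010). By (A.6), its summands are orthogonal projections with mutually orthogonal ranges. So $P_T$ is an orthogonal projection of rank at most $d$, and

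$$R\theta=0,\qquad P_1\cdots P_KR=0,\qquad(I-P_i)R=R_i.\tag{A.7}$$

Let $e_i$ be the tensor obtained by replacing the nonzero singular values of $\theta_{(i)}$ by $1$. Then $\|e_i\|=\sqrt{r_i}$, $e_i\in\bigotimes_lU_l$ and $\langle e_i,\theta\rangle=\|\theta_{(i)}\|_*$. Duality between the nuclear and operator norms gives, for all $\theta'$,

$$\|\theta'_{(i)}\|_*\ge\langle e_i,\theta'\rangle+\|(R_i\theta')_{(i)}\|_*.$$

Put $v_\theta=\sum_i\lambda_ie_i$. It lies in $\mathcal S_r$ and satisfies the stated norm bound. For $\theta'\in\mathcal S_r$,

$$h(\theta')-h(\theta)-\langle v_\theta,\theta'-\theta\rangle\ge\sum_i\lambda_i\|(R_i\theta')_{(i)}\|_*.\tag{A.8}$$

We will show that, with probability at least $3/4$,

$$\langle z,R\theta'\rangle\le\sum_i\lambda_i\|(R_i\theta')_{(i)}\|_*\qquad\text{for all }\theta'\in\mathcal S_r.\tag{A.9}$$

On that event, (A.8) and $R\theta=0$ give $v_\theta+Rz\in\partial h(\theta)$. By Markov's inequality, $\|P_Tz\|\le2\sqrt d$ with probability at least $3/4$. So the $1$-Lipschitz function $\operatorname{dist}(z,\partial h(\theta)-v_\theta)$ has a median at most $2\sqrt d$. Its variance is at most $1$ by the Gaussian Poincaré inequality. Its second moment is therefore at most $(2\sqrt d+1)^2+1\le10d$, as required.

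**Step 2: a dyadic decomposition.** We split singular values into blocks, as in Recht et al. (2010), but in all modes together.

Fix $\theta'\in\mathcal S_r$. The matrix $(R_i\theta')_{(i)}$ has rank at most $r_i$, and its columns are orthogonal to $U_i$. Let $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$ be its singular values, padded with zeros.

For integers $a\ge0$, put $\ell_i(a)=\lfloor2^{-a}r_i\rfloor$. Let $W_i^a$ be spanned by $U_i$ and by those of the first $\ell_i(a)$ left singular vectors that have nonzero singular value. Let $P_i^a$ be the orthogonal projection onto $W_i^a$ in mode $i$.

By (A.7), every $P_i^0$ fixes $R\theta'$. For large $a$, the product $P_1^a\cdots P_K^a$ equals $P_1\cdots P_K$, which annihilates $R\theta'$. Telescoping gives

$$R\theta'=\sum_{i=1}^K\ \sum_{a:\,\ell_i(a)\ge1}\tau_{a,i},\qquad\tau_{a,i}=J_{a,i}R\theta',$$

where

$$J_{a,i}=\Big(\prod_{l<i}P_l^{a+1}\Big)\big(P_i^a-P_i^{a+1}\big)\Big(\prod_{l>i}P_l^a\Big).$$

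Since $J_{a,i}=J_{a,i}(I-P_i)$, equations (A.6) and (A.7) give

$$\tau_{a,i}=J_{a,i}R_i\theta'=(I-Q_i)J_{a,i}\theta'.\tag{A.10}$$

The first expression shows that

$$\|\tau_{a,i}\|\le\|(P_i^a-P_i^{a+1})R_i\theta'\|\le\sqrt{2^{-a}r_i}\;\sigma_{i,\ell_i(a+1)+1}.\tag{A.11}$$

**Step 3: each block has few parameters.** The tensor $J_{a,i}\theta'$ has mode-$i$ rank at most $\ell_i(a)$. For $l\ne i$, its mode-$l$ column space has dimension at most $r_l$ and lies in $W_l^a$. Enlarge that space to an $r_l$-dimensional subspace $V_l\subset W_l^a$.

Since $\dim W_l^a\le r_l+\ell_l(a)$, we have $\dim(U_l\cap V_l)\ge r_l-\ell_l(a)$. Choose a linear bijection $U_l\to V_l$ that fixes this intersection. It shows that $V_l$ is the range of a matrix

$$\bar U_l+G_lH_l,\qquad G_l\in\mathbb R^{n_l\times\ell_l(a)},\quad H_l\in\mathbb R^{\ell_l(a)\times r_l},$$

where $\bar U_l$ is a fixed basis matrix of $U_l$.

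Thus $J_{a,i}\theta'$ is obtained from a core with $\ell_i(a)\prod_{l\ne i}r_l$ entries by applying an $n_i\times\ell_i(a)$ matrix in mode $i$ and $\bar U_l+G_lH_l$ in each other mode. By (A.10), $\tau_{a,i}$ lies in the image of a polynomial map $\psi_{a,i}$ of degree at most $2K$ in at most $2^{1-a}d$ variables. This map depends on $\theta$ but not on $\theta'$.

**Step 4: summation.** By Lemma 2 and Gaussian concentration, there is a universal $c_1$ such that

$$\langle z,\tau\rangle\le c_1\sqrt{2^{-a}d\log K}\,\|\tau\|\qquad\text{for all }\tau\text{ in the image of }\psi_{a,i},$$

except with probability $K^{-4\cdot2^{-a}d}$. For each $i$, the relevant values of $2^{-a}d$ are at least $1$ and form a geometric sequence of ratio $2$. The total failure probability is therefore at most

$$K\sum_{j\ge0}K^{-4\cdot2^j}\le2K^{-3}\le1/4.$$

Outside this event, (A.11) gives, for all $\theta'\in\mathcal S_r$,

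$$\langle z,R\theta'\rangle\le c_1\sum_i\sqrt{\frac{d\log K}{r_i}}\ \sum_{a\ge0}2^{-a}r_i\,\sigma_{i,\ell_i(a+1)+1}.$$

The function $\sigma_i(u)=\sigma_{i,\lfloor u\rfloor+1}$ is nonincreasing on $[0,\infty)$, and its integral is $\|(R_i\theta')_{(i)}\|_*$. With $x=2^{-a}r_i$, the $a$th term of the inner sum is

$$x\,\sigma_i(x/2)\le4\int_{x/4}^{x/2}\sigma_i(u)\,du.$$

These intervals do not overlap, so the inner sum is at most $4\|(R_i\theta')_{(i)}\|_*$. Taking $c_0\ge4c_1$ proves (A.9). ∎

### Proof of Theorem 2

Fix nonempty sets $I_i\subset\{1,\ldots,n_i\}$ of sizes $s_i$, and integers $1\le r_i\le s_i$. Work first in the space of tensors supported on $I_1\times\cdots\times I_K$. Put $d=\prod_ir_i+\sum_is_ir_i$, and let $h_{I,r}$ be the penalty (3) on this space.

Here $\mathcal S_r$ is the image of a polynomial map of degree $K+1$ in $d$ variables. Apply Lemma 2 with $\varepsilon=1/(2c_0K\sqrt{\log K})$, and use a grid of radii with spacing $\sqrt d/2$. This gives a $\sqrt d$-net $\mathcal V_{I,r}$ of

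$$\{v\in\mathcal S_r:\|v\|\le c_0K\sqrt{d\log K}\}$$

with $\log|\mathcal V_{I,r}|\le cd\log K$.

For $v\in\mathcal V_{I,r}$, define $f_{I,r,v}=h_{I,r}-\langle v,\cdot\rangle$, extended by $+\infty$ to the full tensor space. The extension adds the whole orthogonal complement to each subdifferential, so it does not change the complexity.

Suppose $\theta$ has nonzero slices indexed by $I$ and multilinear rank $r$. Choose $v$ within $\sqrt d$ of $v_\theta$. By Proposition 2,

$$\delta_{f_{I,r,v}}(\theta)\le2\cdot10d+2d=22d.$$

Give $f_{I,r,v}$ the weight

$$\pi_{I,r,v}=\frac1{2|\mathcal V_{I,r}|}\prod_i2^{-s_i-r_i}\binom{n_i}{s_i}^{-1}.$$

These weights sum to at most $1/2$. Give weight $1/2$ to the zero function, so that the right side of (2) is also finite at $\theta=0$.

Since $\log\binom{n_i}{s_i}\le s_i\log(en_i/s_i)$, Theorem 1 gives a convex penalty $f$ with $\delta_f(\theta)\le c\Delta(\theta)$ for all $\theta\ne0$. The function $\Delta$ is at least $1$ and is invariant under nonzero scaling. Corollary 1 completes the proof. ∎

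### Proof of Theorem 3

For $k=1,2,4,\ldots$, put $\eta_k=1/(4\sqrt n\,k^2)$. Choose an $\eta_k$-net $\mathcal N_k$ of the unit ball with at most $(3/\eta_k)^p$ points. For $x_0\in\mathcal N_k$, define

$$f_{k,x_0}(\theta')=2\sqrt n\,k^2\|\theta'-\psi(x_0)\|^2$$

if $\theta'=\psi(x')$ for some $x'$ with $\|x'-x_0\|\le\eta_k$, and $+\infty$ otherwise. Give this penalty the weight $1/(2k|\mathcal N_k|)$. The weights sum to $1$.

Fix $x$ with $\kappa(x)<\infty$, and note that $\kappa(x)\ge1$. Choose $k$ with $\kappa(x)\le k<2\kappa(x)$, and $x_0\in\mathcal N_k$ within $\eta_k$ of $x$. Put $\theta=\psi(x)$.

If $\|x'-x_0\|\le\eta_k$ and $\theta'=\psi(x')$, then $\|x'-x\|\le1/k$. By Taylor's formula,

$$\theta'-\theta=D\psi(x)(x'-x)+e,\qquad\|e\|\le\tfrac12\|x'-x\|^2.$$

It follows that $\|\theta'-\theta\|\ge\|x'-x\|/(2k)$. For every $w$ orthogonal to the range of $D\psi(x)$ with $\|w\|\le\sqrt n$,

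$$\langle w,\theta'-\theta\rangle\le\tfrac12\sqrt n\,\|x'-x\|^2\le2\sqrt n\,k^2\|\theta'-\theta\|^2.$$

Hence $u+w\in\partial f_{k,x_0}(\theta)$, where $u=4\sqrt n\,k^2(\theta-\psi(x_0))$ has norm at most $1$. Since $\mathbb E(\|z\|-\sqrt n)_+^2\le\operatorname{Var}\|z\|\le1$,

$$\delta_{f_{k,x_0}}(\theta)\le2+2(p+1).$$

The logarithm of the inverse weight is at most $\log(2k)+p\log(12\sqrt n\,k^2)$. Theorem 1 gives the result. ∎

### Proof of Proposition 3

**Embedding.** Let $j$ be the first coordinate at which $\theta$ and $\theta'$ differ. Their normalized difference is within $2\eta$ of plus or minus the $j$th coordinate vector.

For $m\ge c\log n$, with probability at least $1-1/n$, every column of $X/\sqrt m$ has norm in $[3/4,5/4]$. On this event $\|X/\sqrt m\|_{\rm op}\le\frac54\sqrt n$. The claim follows because $2\eta\cdot\frac54\sqrt n=\frac14$.

**Failure of convex recovery.** Choose $\theta$ maximizing $f$ on $\mathcal S$. Then $f\le f(\theta)$ on the box $\operatorname{conv}\mathcal S$, whose tangent cone at $\theta$ is an orthant. Recovery fails whenever $\ker X$ meets this orthant outside the origin.

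By sign symmetry, this has the same probability as the event that the convex hull of $n$ independent Gaussian vectors in $\mathbb R^m$ contains $0$. By Wendel (1962), that probability is

$$1-2^{-(n-1)}\sum_{k=0}^{m-1}\binom{n-1}{k},$$

which is at least $1/2$ when $m\le n/2$. ∎
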